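\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\x}{\mathsf{x}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\begin{center}
{\large\bf A Sharp Threshold for the Value of Covariate Information\\ in Functional Regression with Gaussian Measurement Error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The conditional score corrects for measurement error without modelling the true covariate. We ask how much this costs when the covariate is a curve. The response is logistic or Gaussian, the slope lies in a Sobolev ball, and the loss is integrated squared error. The measurement error is a Gaussian process with known covariance and polynomially decaying eigenvalues. The true curves form a nondegenerate design whose $k$th scores have signal-to-noise ratio $O(k^{-\delta})$. If $\delta>1$, a weighted conditional score attains the optimal exponent of convergence at \emph{every} such design. A statistician who is handed the true curves, with only their labels removed, can improve on its rate by a factor of at most $\exp\{O(\sqrt{\log n})\}$, and we find the exact constant in this exponent. If $0<\delta\le1$, there are designs at which the same information restores the error-free rate. The main tool is a bound on the nonlinear canonical correlations between a curve and its contaminated version, valid under arbitrary dependence among the scores.
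\end{quotation}

\section{Introduction}

Corrections for measurement error either model the distribution of the true covariate or avoid doing so (Carroll et al., 2006). The conditional score of Stefanski \& Carroll (1987) is of the second kind. Jadhav \& Ma (2018) extended it to generalized functional linear models in which deterministic curves are contaminated by a Gaussian process. They obtained a consistent root in a sequence of truncated models, under eigenvalue conditions that force the error to shrink as the dimension grows. Other corrections for functional covariates use calibration (Chakraborty \& Panaretos, 2017) or simulation-extrapolation (Luan et al., 2023; Cai, Xie \& Ogden, 2026). Without measurement error, optimal rates are governed by the covariance of the curves (Cardot \& Johannes, 2010; Dou, Pollard \& Zhou, 2012). For prediction from Gaussian covariates with vanishing isotropic error, Dang, Patil \& Rinaldo (2027) obtained minimax rates, and optimality at individual instances within the class of spectral estimators.

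These results do not say what is lost by ignoring the structure of the curves. The efficient conditional score uses as its instrument the posterior mean of the covariate, which is nonlinear outside the Gaussian case. In fixed dimension a linear instrument loses only a constant factor; for the efficiency theory there, see Bickel \& Ritov (1987), Pfanzagl (1993) and Strasser (1996). For curves much more is at stake. If they are step functions starting at zero and the error is continuous, each curve can be read off from the jumps of its contaminated version, and the error costs nothing. One might expect substantial gains whenever the curves are far from Gaussian, for instance when they lie on a low-dimensional manifold. A minimax bound over covariate distributions cannot decide this, since it only needs one unfavourable distribution.

We prove a lower bound that holds at every design, including the most favourable one. Suppose that the error has known covariance with eigenvalues of order $k^{-b}$, $b>1$, that the signal-to-noise ratio in the $k$th eigendirection is $O(k^{-\delta})$, and that the slope has smoothness $s$ in the same basis. At nondegenerate designs, a weighted conditional score has integrated squared error $O(n^{-2s/(2s+b+2\delta+1)})$ (Theorem \ref{upper}). When $\delta>1$, which places the curves in the Cameron--Martin space of the error, this exponent cannot be improved at any design. This remains true if the law of the curves is known, or even the unlabelled curves themselves (Theorem \ref{lower}). So no manifold model, prior or nonlinear denoiser can change the exponent. The largest possible gain is subpolynomial, and Theorem \ref{sharp} identifies it. When $0<\delta\le1$ the largest gain is a power of $n$, which increases up to $\delta=1$ (Theorem \ref{rough}). The transition is therefore discontinuous.

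The main step is Proposition \ref{spec}, which shows that for $\delta>1$ the squared nonlinear canonical correlations between a curve and the data are at most $k^{-\delta+o(1)}$, whatever the dependence among the scores. Its proof uses a device for Gaussian mixtures found, for example, in Wu \& Yang (2020). It also uses summation over multi-indices in the manner of Cohen \& DeVore (2016), who showed that holomorphic maps nearly preserve Kolmogorov widths. Unlabelled parameters are a standard benchmark in compound decision theory (Greenshtein \& Ritov, 2009), and we handle them by the permanent method of Han \& Niles-Weed (2024). The count behind the subpolynomial factor is a variant of Oppenheim's (1927) count of factorizations. The estimating equations in Theorem \ref{upper} are not new, and that theorem serves to match the lower bound.

\section{Methods}

Let $x_1,\dots,x_n\in L^2[0,1]$ be deterministic curves, and call $\x=(x_1,\dots,x_n)$ the design. We observe $(Y_i,W_i)$, $i=1,\dots,n$, where
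\begin{equation}
W_i=x_i+U_i,\qquad Y_i\ \text{has density}\ \exp\{y\eta_i-B(\eta_i)\},\qquad \eta_i=\beta_0+\langle\beta,x_i\rangle .
\end{equation}
The response is either binary, with $B(\eta)=\log(1+e^\eta)$, or $N(\eta_i,1)$, with $B(\eta)=\eta^2/2$. All the $Y_i$ and $U_i$ are independent. Each $U_i$ is a centered Gaussian process with the same known covariance operator, whose eigenfunctions $\rho_k$ form an orthonormal basis and whose eigenvalues are $\lambda_k$. A subscript $k\ge1$ denotes the coefficient on $\rho_k$. Put $x_{i0}=W_{i0}=1$, $\lambda_0=0$ and $\bar k=\max(k,1)$. For fixed $s,L>0$, the parameter $\theta=(\beta_0,\beta_1,\dots)$ lies in
\[
\Theta=\Big\{\theta:\ \sum_{k\ge0}\bar k^{2s}\beta_k^2\le L^2\Big\}.
\]

An estimator is \emph{symmetric} if it is unchanged when the pairs $(Y_i,W_i)$ are reordered. Define
\[
R(\check\beta,\x)=\sup_{\theta\in\Theta}E\|\check\beta-\beta\|^2,\qquad
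R^*(\x)=\inf_{\check\beta\ \mathrm{symmetric}}R(\check\beta,\x).
\]
The infimum is taken separately at each design, so the estimator may depend on $\x$ in any way. Thus $R^*(\x)$ is the risk of a statistician who has the list of true curves but does not know which curve belongs to which subject.

Fix $\delta>0$, let $\tau\ge1$, and write
\[
r_k=(\tau/k)^\delta,\qquad a=b+\delta,\qquad d_0=2s+a+1,\qquad d=d_0+\delta,\qquad p_n=\lceil n^{1/d}\rceil,
\]
where $b$ is given by the first assumption, which is in force throughout.

\begin{assumption}\label{err}
$\lambda_k\asymp k^{-b}$ for some $b>1$.
\end{assumption}

\begin{assumption}\label{box}
$x_{ik}^2\le\lambda_kr_k$ for all $i$ and all $k\ge1$.
\end{assumption}

For $v\in\ell^2$ let $\|v\|_n^2=n^{-1}\sum_i(\sum_{k\ge0}v_kx_{ik})^2$. The last assumption is a nondegeneracy condition at a truncation level $p$. Theorem \ref{lower} does not need it.

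\begin{assumption}\label{gram}
$\|v\|_n^2\ge c_0\sum_k\bar k^{-a}v_k^2$ if $v$ is supported on $k\le p$, and $\|v\|_n^2\le c_0^{-1}p^{-a}\|v\|^2$ if $v$ is supported on $k>p$.
\end{assumption}

For fixed $\tau$, let $\mathcal X_n$ be the set of designs that satisfy Assumption \ref{box}, and Assumption \ref{gram} at level $p_n$. Here $c_0>0$ is a constant small enough for Proposition \ref{random} to apply to the covariance $\diag(\lambda_kr_k)$. Constants $c,C>0$ do not depend on $n$, $p$, $\theta$ or the design. Their dependence on $\tau$, and on $M$ below, is displayed whenever these may grow. We will use $d>d_0>2$ and
\begin{equation}\label{slack}
d-2\delta-2=4s+2a-d=2s+b-1>0 .
\end{equation}
At level $p$, let $\mathbf x_i=(x_{i0},\dots,x_{ip})'$, $\mathbf W_i=(W_{i0},\dots,W_{ip})'$ and $\Omega=\diag(\lambda_0,\dots,\lambda_p)$.

\subsection{Binary Response}

For $t\in\mathbb R^{p+1}$ let
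\begin{equation}\label{bin}
\ell_n(t)=\frac1n\sum_{i=1}^n\exp\{-(Y_i-\tfrac12)t'\mathbf W_i-t'\Omega t/8\}.
\end{equation}
With $F(u)=1/(1+e^{-u})$ and $\Delta_i=\mathbf W_i+(Y_i-\frac12)\Omega t$, differentiation gives
\[
-\nabla\ell_n(t)=\frac{e^{t'\Omega t/8}}n\sum_{i=1}^n\{Y_i-F(t'\Delta_i)\}\cosh(t'\Delta_i/2)\,\Delta_i .
\]
This is a conditional score with a linear instrument and a scalar weight. Weighted scores of this type appear in Huang \& Wang (2001), Buzas (2009) and Chen, Hanfelt \& Huang (2015).

\subsection{Gaussian Response}

Here we use corrected least squares,
\begin{equation}\label{gau}
\ell_n(t)=\frac1n\sum_{i=1}^ne_i^2-t'\Omega t,\qquad e_i=Y_i-t'\mathbf W_i .
\end{equation}
Its stationary points solve the linear conditional-score equation $\sum_ie_i(\mathbf W_i+e_i\Omega t/v)=0$, with the residual variance $v$ estimated by $n^{-1}\sum_ie_i^2$.

\subsection{Rate of Convergence}

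For either response take $p=p_n$, let $\hat t$ minimize $\ell_n$ over $\|t\|\le L$, and put $\hat\beta=\sum_{k=1}^p\hat t_k\rho_k$. Ties are broken by a measurable rule depending only on $\ell_n$, so $\hat\beta$ is symmetric.

\begin{theorem}\label{upper}
Let Assumption \ref{gram} hold at level $p_n$, and let $x_{ik}^2\le M^2\lambda_k$ for all $i$ and $k\ge1$, where $1\le M=o(\log n)$. Then $R(\hat\beta,\x)\le e^{CM}n^{-2s/d}$ for large $n$. In particular,
\[
\sup_{\x\in\mathcal X_n}R(\hat\beta,\x)\le Cn^{-2s/d}.
\]
\end{theorem}

\noindent\textbf{Proof}
We have $E\ell_n(t)=n^{-1}\sum_i\phi(t'\mathbf x_i,\eta_i)$, where $\phi(u,\eta)$ equals $\cosh\{(u-\eta)/2\}/\cosh(\eta/2)$ for \eqref{bin} and $1+(u-\eta)^2$ for \eqref{gau}. Both arguments are bounded by $CM$, so Proposition \ref{basic} applies with $\omega=e^{CM}$.

By Proposition \ref{conc}, \eqref{slack} and Markov's inequality with a large fixed moment, the event \eqref{event} fails with probability at most $1/n$ for large $n$. The loss never exceeds $4L^2$. The two propositions therefore give
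\[
R(\hat\beta,\x)\le e^{CM}\big(p_n^{a+\delta+1}/n+p_n^{-2s}\big)+4L^2/n ,
\]
which is the first claim. For the second, take $M=\tau^{\delta/2}$. \qed

\subsection{Smooth Curves}

The following theorem is the main result. Put
\[
\kappa=4s\delta\,d^{-3/2}.
\]

\begin{theorem}\label{lower}
Let $\delta>1$.
\begin{enumerate}
\item[(a)] If $1\le\tau=o(\log n)$, then uniformly over all designs satisfying Assumption \ref{box},
\[
R^*(\x)\ge n^{-2s/d}\exp\big\{-(\kappa+o(1))\sqrt{\tau\log n}\big\}.
\]
\item[(b)] For fixed $M$, uniformly over all designs with $\max_i\sum_{k\ge1}k^{a-1}x_{ik}^2\le M^2$,
\[
R^*(\x)\ge n^{-2s/d-o(1)}.
\]
\end{enumerate}
The same bounds hold for the minimax risk over $\Theta$ when the curves are drawn independently from any known law supported on such curves. They also hold when $\Theta$ is replaced by any ball inside it that has fixed positive radius in the norm defining $\Theta$.
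\end{theorem}

\noindent\textbf{Proof}
Let the ball have center $\theta^0$ and radius $L_0$. Let $G$ be the empirical distribution of the design, or the known law. Write $Q_h$ for the law of one pair $(Y,W)$ when the curve is drawn from $G$ and the parameter is $\theta^0+h$. In case (b), set $\tau=1$.

Take an integer $p\ge n^{1/d}$ and put $\varrho=L_0(5p)^{-s}$. In both cases $\sum_{k>p}x_k^2\le S:=C\tau^\delta p^{1-a}$, and the mean response satisfies $|\mu|\le C\tau^{\delta/2}$. Apply Proposition \ref{hard} with $y=\sup|\mu|+\log n$, so that $E\{Y^21(|Y|>y)\}\le n^{-2}$ for large $n$. It gives a set $\mathcal H$ of at least $2^p$ perturbations, $\varrho/2$ apart, with
\begin{equation}\label{budget}
\max_{h\in\mathcal H}\frac np\KL(Q_h\|Q_0)\le(\log n)^C\big(n\sigma_p\,p^{-d_0}+np^{-4s-2a}\big)+o(1).
\end{equation}
Here $\sigma_p$ is the $p$th squared canonical correlation between the curve and $(Y,W)$ at $\theta^0$; see Appendix B. By \eqref{slack}, $np^{-4s-2a}\le n^{-c}$.

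In case (a), fix $\gamma>0$ and take
\[
p=\Big\lceil n^{1/d}\exp\big\{(2\delta d^{-3/2}+\gamma)\sqrt{\tau\log n}\big\}\Big\rceil .
\]
Then $\log p\sim d^{-1}\log n$. Use Proposition \ref{spec}(a) with $\epsilon=(\tau/\log p)^{1/2}\to0$. Since $p\sigma_p^q\le\sum_j\sigma_j^q$ and $\delta(1-\epsilon)\le1/q\le\delta$,
\[
\sigma_p\le p^{-\delta}\exp\big(2\delta\sqrt{\tau\log p}+C\tau\big).
\]
Hence $n\sigma_pp^{-d_0}\le\exp\{-(\gamma d-o(1))\sqrt{\tau\log n}\}$, and \eqref{budget} tends to zero. In case (b), fix a small $\epsilon>0$. Proposition \ref{spec}(b) gives $\sigma_p\le C_\epsilon p^{-\delta+\delta\epsilon}$, so \eqref{budget} tends to zero for $p=\lceil n^{1/(d-2\delta\epsilon)}\rceil$.

For a deterministic design, let $\mathbb P_h$ be the law of the $n$ pairs after a uniformly random reordering. This reordering does not change the distribution of a symmetric estimator. Every marginal of $\mathbb P_h$ is $Q_h$, so
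\[
\KL(\mathbb P_h\|Q_0^{\otimes n})=\KL(\mathbb P_h\|Q_h^{\otimes n})+n\KL(Q_h\|Q_0).
\]
Proposition \ref{spec}, applied at $\theta^0+h$ with a fixed $\epsilon$, bounds the sum of the squared canonical correlations by $e^{C\tau}$. By Proposition \ref{perm}, the first term is then at most $1+e^{C\tau}\log(n+1)=n^{o(1)}$. For independent curves take $\mathbb P_h=Q_h^{\otimes n}$, and this term is absent.

In all cases $\max_h\KL(\mathbb P_h\|Q_0^{\otimes n})=o(p)$. By Fano's inequality \eqref{fano}, the risk is at least $\varrho^2/32\ge cp^{-2s}$. Letting $\gamma\downarrow0$ or $\epsilon\downarrow0$ completes the proof. \qed

\medskip
The subpolynomial factor in part (a) is attained, with the same constant.

\begin{theorem}\label{sharp}
Let $\delta>1$ and let $\tau\ge1$ be fixed. Then
\[
\inf_{\x\in\mathcal X_n}R^*(\x)=n^{-2s/d}\exp\big\{-(\kappa+o(1))\sqrt{\tau\log n}\big\}.
\]
\end{theorem}

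\noindent\textbf{Proof}
Only the upper bound remains. We build curves whose high-frequency scores are products of low-frequency ones. Fix $\gamma\in(0,1)$ and put $P=P(N)=\lfloor N\exp\{(2-\gamma)\sqrt{\tau\log N}\}\rfloor$. Let $N$ be the largest integer with $P^{d_0}N^\delta\le n$. Then $P^{d_0}N^\delta\asymp n$ and $\log N\sim d^{-1}\log n$, so
\begin{equation}\label{P}
\log P=d^{-1}\log n+\{(2-\gamma)\delta d^{-3/2}+o(1)\}\sqrt{\tau\log n}.
\end{equation}
Let $A_k=\{k\}$ for $k\le N$ and for $k>P$. For $N<k\le P$, let the $A_k$ be distinct sets from Proposition \ref{count}. With independent fair signs $\xi_{il}$, put
\begin{equation}\label{signs}
x_{ik}=(\lambda_kr_k)^{1/2}\prod_{l\in A_k}\xi_{il}.
\end{equation}
These scores satisfy Assumption \ref{box}, and they are centered and uncorrelated. By Proposition \ref{random}, we can fix a realization that satisfies Assumption \ref{gram} at both levels $p_n$ and $P$.

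Put $\widetilde W_{i0}=1$ and
\[
\widetilde W_{ik}=(\lambda_kr_k)^{1/2}\prod_{l\in A_k}\frac{W_{il}}{(\lambda_lr_l)^{1/2}},\qquad 1\le k\le P .
\]
The error scores are independent, so $E\widetilde W_{ik}=x_{ik}$ and
\[
E\widetilde W_{ik}^2=\lambda_kr_k\prod_{l\in A_k}(1+1/r_l)\le Ck^{-a}N^\delta .
\]
At level $P$, minimize
\begin{equation}\label{oracle}
\ell_n(t)=\frac1n\sum_{i=1}^nB(t'\mathbf x_i)-\frac1n\sum_{i=1}^nY_i\,t'\widetilde{\mathbf W}_i
\end{equation}
over $\|t\|\le L$. The first sum does not involve the data, so the estimator is symmetric. Proposition \ref{basic} applies with $\phi(u,\eta)=B(u)-B'(\eta)u$ and $\omega=C$. The Hessian is nonrandom, so \eqref{event} always holds, and $E\zeta_k^2\le C\bar k^{-a}N^\delta/n$. Thus
\[
R^*(\x)\le C(P^{a+1}N^\delta/n+P^{-2s})\le CP^{-2s}.
\]
Now use \eqref{P} and let $\gamma\downarrow0$. \qed

\subsection{Rough Curves}

The price of not knowing the curves can be measured by
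\[
\Pi_n=\inf_{\check\beta}\ \sup_{\x\in\mathcal X_n}\frac{R(\check\beta,\x)}{R^*(\x)},
\]
where one symmetric estimator must now serve all designs. For $\delta>1$, Theorems \ref{upper} and \ref{lower} give
\[
1\le\Pi_n\le\exp\{(\kappa+o(1))\sqrt{\tau\log n}\}=n^{o(1)}.
\]
This fails as soon as $\delta\le1$.

\begin{theorem}\label{rough}
Let $0<\delta\le1$ and let $\tau\ge1$ be fixed.
\begin{enumerate}
\item[(a)] $\inf_{\x\in\mathcal X_n}R^*(\x)\asymp n^{-2s/d_0}$, which is the rate without measurement error.
\item[(b)] $\Pi_n\asymp n^{2s\delta/(dd_0)}$, and $\hat\beta$ attains this order.
\item[(c)] If $\delta<1$, there are a law $G$ not depending on $n$ and a symmetric estimator $\check\beta$ not depending on the design with the following property. With probability tending to one, a design drawn independently from $G$ lies in $\mathcal X_n$ and has $R(\check\beta,\x)\le Cn^{-2s/d_0}$.
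\end{enumerate}
\end{theorem}

\noindent\textbf{Proof}
(a) For any $\x\in\mathcal X_n$, apply Proposition \ref{hard}(i) to its empirical distribution with $\theta^0=0$. As $B''\le1$, the divergence between the laws of the data at $h$ and at $0$ is at most $\sum_i\langle h,x_i\rangle^2/2\le Cnp^{-2s-a}$. This is at most $p/4$ when $p=\lceil C_1n^{1/d_0}\rceil$ and $C_1$ is large. Fano's inequality gives the lower bound, even if the labelled curves are known.

For the upper bound, draw the design from \eqref{signs} with $A_k=\{k\}$ for every $k$. Since $r_k$ is bounded and $\sum_kr_k=\infty$, almost surely $\sum_k(x_{ik}-x_{jk})^2/\lambda_k=\infty$ for all $i\ne j$. By the Cameron--Martin theorem, the laws of $W_1,\dots,W_n$ are then mutually singular. So there is a measurable map $\psi$, depending on the design, with $\psi(W_i)=x_i$ almost surely for every $i$. Let $\mathcal E$ be the event that this singularity holds and that Assumption \ref{gram} holds at levels $p_n$ and $P=\lceil n^{1/d_0}\rceil$. Its probability tends to one by Proposition \ref{random}. On $\mathcal E$, use \eqref{oracle} with $\widetilde W_i=\psi(W_i)$. Now $E\zeta_k^2\le C\bar k^{-a}/n$, and Proposition \ref{basic} gives $R^*(\x)\le Cn^{-2s/d_0}$.

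(b) Theorem \ref{upper} and part (a) bound the ratio for $\hat\beta$. For the converse, let $G$ be the law of the random-sign curve just used, and apply Proposition \ref{hard} with $\theta^0=0$. At this parameter $Y$ is independent of $(X,W)$, and
\[
E(X_k\mid W)=(\lambda_kr_k)^{1/2}\tanh\{(r_k/\lambda_k)^{1/2}W_k\}.
\]
These variables are independent and centered, with second moments at most $\lambda_kr_k^2(1+r_k)$. Hence $I(h)\le Cp^{-2s-a-\delta}$, and \eqref{slack} gives $\KL(Q_h\|Q_0)\le Cp^{1-d}$.

Take $p=\lceil C_1n^{1/d}\rceil$ with $C_1$ large. By \eqref{fano}, any estimator errs by at least $\varrho/4$ with probability at least $1/2$, on average over $h$ and the design. For large $n$, some design in $\mathcal E$ therefore has $R(\check\beta,\x)\ge cn^{-2s/d}$, while $R^*(\x)\le Cn^{-2s/d_0}$. Finally, $1/d_0-1/d=\delta/(dd_0)$.

(c) Define $G$ by \eqref{signs}, with $A_k$ given by the binary expansion $k=\sum_{l\in A_k}2^l$. The scores with $2^m\le k<2^{m+1}$ are determined by the signs $\xi_0,\dots,\xi_m$. Two different choices of these signs give opposite scores at half or more of these indices. After each score is divided by $\lambda_k^{1/2}$, the squared distance between the two blocks is thus at least $c2^{m(1-\delta)}$. Choosing the block nearest to the data errs with probability at most $2^{m+1}\exp\{-c2^{m(1-\delta)}/8\}$, which is summable in $m$.

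By the Borel--Cantelli lemma, a single map $\psi$ recovers every curve of this family almost surely. Use \eqref{oracle} at level $\lceil n^{1/d_0}\rceil$ with $\psi(W_i)$ in both sums, and conclude as in (a). \qed

\section{Examples}

Because $\tau$ may grow in Theorem \ref{lower}, the scores need not be bounded. The next result allows arbitrary nonlinear dependence among them.

\begin{corollary}\label{subg}
Let $\delta>1$. Suppose that the curves are independent copies of a centered process $X$ whose covariance lies between two positive multiples of $\diag(k^{-a})$, and that $\sup_kE\exp(ck^aX_k^2)<\infty$ for some $c>0$. Then $\log R(\hat\beta,\x)/\log n$ and $\log R^*(\x)/\log n$ both converge in probability to $-2s/d$.
\end{corollary}

\noindent\textbf{Proof}
By a union bound, with probability tending to one, $k^ax_{ik}^2\le C\log(nk)$ for all $i$ and $k$. Proposition \ref{random} and Theorem \ref{upper} with $M=C\sqrt{\log n}$ give the upper bound. For any $\delta'\in(1,\delta)$, Assumption \ref{box} holds with $\delta'$ in place of $\delta$ and $\tau=C_{\delta'}(\log n)^{1/\delta'}=o(\log n)$. Apply Theorem \ref{lower}(a), let $\delta'\uparrow\delta$, and use $R^*(\x)\le R(\hat\beta,\x)$. \qed

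\subsection{Brownian bridge error}

Let $U$ be a Brownian bridge, as in the second simulation setting of Jadhav \& Ma (2018). Then $\lambda_k=(\pi k)^{-2}$ and $\rho_k(t)=\sqrt2\sin(\pi kt)$. Let the true curve be a broken line with one knot,
\[
X(t)=\pm\{\min(t,V)-tV\},
\]
where $V$ is uniform on $[0,1]$ and the sign is fair and independent of $V$. Its scores are $\pm\sqrt2\sin(\pi kV)/(\pi k)^2$, so $b=\delta=2$ and we may take $\tau=1$. Each curve is described by one number and one sign. Nevertheless, Theorem \ref{lower} shows that complete knowledge of this law cannot improve the exponent $2s/(2s+7)$. By Corollary \ref{subg}, $\hat\beta$ attains this exponent, as it does for Gaussian curves with the same covariance. The error-free exponent is $2s/(2s+5)$.

\section{Conclusion}

In the model studied here, the value of information about the true curves changes abruptly at $\delta=1$. Above this threshold, a conditional score that uses no model for the curves has the optimal exponent at every nondegenerate design. At or below it, there are designs where the unlabelled curves restore the error-free rate, and no single estimator attains the optimal exponent at all designs.

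The lower bounds remain valid if the error covariance is unknown. The upper bound takes it as known, and its tuning uses $s$, $\delta$ and $L$. Our results concern integrated loss and do not exclude larger gains for an individual linear functional of the slope. We have not determined whether the subpolynomial gain in Theorem \ref{sharp} can be achieved without knowledge of the design.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. \emph{Ann. Statist.} 15.

Buzas, J. S. (2009). A note on corrected scores for logistic regression. \emph{Statist. Probab. Lett.} 79.

Cai, X., Xie, F. and Ogden, R. T. (2026). Scalar-on-function regression with measurement error in the functional regressors. arXiv:2610.00867.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. \emph{J. Multivariate Anal.} 101.

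Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). \emph{Measurement Error in Nonlinear Models}, 2nd ed. Chapman \& Hall.

Chakraborty, A. and Panaretos, V. M. (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.

Chen, J., Hanfelt, J. J. and Huang, Y. (2015). A simple corrected score for logistic regression with errors-in-covariates. \emph{Comm. Statist. Theory Methods} 44.

Cohen, A. and DeVore, R. (2016). Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36.

Dang, H., Patil, P. and Rinaldo, A. (2027). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

Dou, W. W., Pollard, D. and Zhou, H. H. (2012). Estimation in functional regression for general exponential families. \emph{Ann. Statist.} 40.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.} 57.

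Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. \emph{J. Amer. Statist. Assoc.} 96.

Jadhav, S. and Ma, S. (2018). Functional measurement error in functional regression. arXiv:1809.06464.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Luan, Y. et al. (2023). Generalized functional linear regression models with a mixture of complex function-valued and scalar-valued covariates prone to measurement error. arXiv:2304.02651.

Oppenheim, A. (1927). On an arithmetic function (II). \emph{J. London Math. Soc.} 2.

Pfanzagl, J. (1993). Incidental versus random nuisance parameters. \emph{Ann. Statist.} 21.

Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. \emph{Biometrika} 74.

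Strasser, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. \emph{Ann. Statist.} 24.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\par}

\section{Appendix}

\subsection{Appendix A}

This appendix contains the tools for the upper bounds. At level $p$, write $\Gamma_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i'$, $D=\diag(\bar k^{-a})_{0\le k\le p}$ and $t^0=(\beta_0,\dots,\beta_p)'$. For a criterion $\ell_n$, put
\[
\zeta=\nabla(\ell_n-E\ell_n)(t^0),\qquad
\Xi=\sup_{\|t\|\le L}\big\|D^{-1/2}\nabla^2(\ell_n-E\ell_n)(t)D^{-1/2}\big\|_F ,
\]
where $\|\cdot\|_F$ is the Frobenius norm.

\begin{proposition}\label{basic}
Let Assumption \ref{gram} hold at level $p$, let $\theta\in\Theta$, and let $\ell_n$ be smooth with $E\ell_n(t)=n^{-1}\sum_i\phi(t'\mathbf x_i,\eta_i)$. Suppose that $\partial_u\phi(\eta,\eta)=0$ and $\omega^{-1}\le\partial_u^2\phi(u,\eta)\le\omega$ for $|u|,|\eta|\le L\max_i(1+\|x_i\|^2)^{1/2}$. On the event
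\begin{equation}\label{event}
\Xi\le c_0/(2\omega),
\end{equation}
$\ell_n$ is strictly convex on $\|t\|\le L$, and its minimizer $\hat t$ there satisfies
\[
\Big\|\sum_{k=1}^p\hat t_k\rho_k-\beta\Big\|^2\le C\omega^4\Big(p^a\sum_{k=0}^p\bar k^a\zeta_k^2+p^{-2s}\Big).
\]
\end{proposition}

\begin{proof}
Since $\Gamma_n\succeq c_0D$, \eqref{event} implies $\nabla^2\ell_n\succeq\Gamma_n/(2\omega)$ on the ball. Let $v=\hat t-t^0$. The ball contains $t^0$, so $v'\nabla\ell_n(\hat t)\le0$. Therefore
\[
\frac{\|v\|_n^2}{2\omega}\le-v'\nabla\ell_n(t^0)\le|v'\zeta|+\omega\|v\|_n\Big\{\frac1n\sum_i(\eta_i-\mathbf x_i't^0)^2\Big\}^{1/2}.
\]
By Assumption \ref{gram}, the expression in braces is at most $Cp^{-a-2s}$. The same assumption gives $|v'\zeta|\le C(\zeta'D^{-1}\zeta)^{1/2}\|v\|_n$ and $\|v\|^2\le Cp^a\|v\|_n^2$. Combine these and add $\sum_{k>p}\beta_k^2\le L^2p^{-2s}$.
\end{proof}

\begin{proposition}\label{conc}
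Let $x_{ik}^2\le M^2\lambda_k$ for $k\ge1$, with $M\ge1$. For the criteria \eqref{bin} and \eqref{gau}, and each $r\ge2$,
\[
E\zeta_k^2\le e^{CM}\bar k^{-b}/n,\qquad (E\Xi^r)^{1/r}\le e^{C_rM}p^{\delta+1}n^{-1/2}.
\]
\end{proposition}

\begin{proof}
Write $\|\cdot\|_{L^r}$ for the $r$th moment norm. We have $\|W_{ik}\|_{L^r}\le C_rM\bar k^{-b/2}$ and $\|Y_i\|_{L^r}\le C_rM$. Also $Ee^{r\|\mathbf W_i\|}\le e^{C_rM}$, because $\|x_i\|\le CM$ and the norm of a Gaussian element has all exponential moments. The bound on $\zeta_k$, an average of independent centered terms, follows from the Cauchy--Schwarz inequality.

For \eqref{bin}, put $V_i=-(Y_i-\frac12)\mathbf W_i$. The $(j,k)$ entry of the Hessian is
\[
\frac{e^{-t'\Omega t/8}}n\sum_ie^{t'V_i}\big\{(V_{ij}-\lambda_jt_j/4)(V_{ik}-\lambda_kt_k/4)-\Omega_{jk}/4\big\}.
\]
This is a combination of five averages $n^{-1}\sum_ig_ie^{t'V_i}$, with nonrandom coefficients bounded on the ball. The $g_i$ do not depend on $t$, and $\|g_i\|_{L^r}\le C_rM^2(\bar j\bar k)^{-b/2}$. Expanding the exponential,
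\[
\sup_{\|t\|\le L}\Big|\frac1n\sum_i\big(g_ie^{t'V_i}-Eg_ie^{t'V_i}\big)\Big|
\le\sum_{m\ge0}\frac{L^m}{m!}\Big\|\frac1n\sum_i\big(g_iV_i^{\otimes m}-Eg_iV_i^{\otimes m}\big)\Big\|.
\]
Independent centered elements $Z_i$ of any Hilbert space satisfy $\|\sum_iZ_i\|_{L^r}^2\le C_r\sum_i\|Z_i\|_{L^r}^2$, by symmetrization and the Khintchine--Kahane inequality (Ledoux \& Talagrand, 1991). Since $(L\|V_i\|)^m/m!\le2^{-m}e^{2L\|V_i\|}$, the right side of the display has $L^r$ norm at most $e^{C_rM}(\bar j\bar k)^{-b/2}n^{-1/2}$. For \eqref{gau}, the Hessian does not depend on $t$, and the same bound follows from the case $m=0$. Multiply by $(\bar j\bar k)^{a/2}$, square, and sum over $j,k\le p$ using Minkowski's inequality in $L^{r/2}$.
\end{proof}

\begin{proposition}\label{random}
Let the curves be independent copies of a centered process whose covariance lies between $c_1\diag(k^{-a})$ and $c_1^{-1}\diag(k^{-a})$, where $0<c_1\le1$, and let $EX_k^4\le Ck^{-2a}$. The law may depend on $n$. If $c_0\le c_1/2$ and $p=o(\sqrt n)$, then Assumption \ref{gram} holds at level $p$ with probability tending to one.
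\end{proposition}

\begin{proof}
The variance of $n^{-1}\sum_ix_{ij}x_{ik}$ is at most $C(\bar j\bar k)^{-a}/n$. Hence
\[
E\|D^{-1/2}(\Gamma_n-E\Gamma_n)D^{-1/2}\|_F^2\le Cp^2/n\to0 .
\]
For the block $j,k>p$, the expected squared Frobenius norm of the deviation is at most $Cp^{2-2a}/n=o(p^{-2a})$. Markov's inequality gives both parts of the assumption.
\end{proof}

\subsection{Appendix B}

This appendix contains the tools for the lower bounds. Let $X$ have law $G$, and generate $(Y,W)$ from $X$ at a parameter $\theta\in\Theta$. Define
\[
Tf=E\{f(X)\mid Y,W\},\qquad f\in L^2(G).
\]
When $T^*T$ is compact, its eigenvalues $1=\sigma_1\ge\sigma_2\ge\dots\ge0$, padded with zeros if necessary, are the squared nonlinear canonical correlations.

\begin{proposition}\label{spec}
Let $\delta>1$, $0<\epsilon<\delta-1$ and $q=(1+\epsilon)/\delta$. In each of the following cases $T^*T$ is compact, and the bound is uniform in $G$ and $\theta$.
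\begin{enumerate}
\item[(a)] If $X_k^2\le\lambda_k(\tau/k)^\delta$ almost surely for all $k\ge1$, with $\tau\ge1$, then
\[
\sum_j\sigma_j^q\le\exp(\tau/\epsilon+C\tau),
\]
where $C$ does not depend on $\epsilon$ or $\tau$.
\item[(b)] If $\sum_{k\ge1}k^{a-1}X_k^2\le M^2$ almost surely, then $\sum_j\sigma_j^q\le C_{\epsilon,M}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the following fact. If $\|Tf\|^2\le\sum_j\langle f,g_j\rangle^2$ for all $f$, and $\sum_j\|g_j\|^{2q}<\infty$, then $T^*T$ is compact and
\begin{equation}\label{schatten}
\sum_j\sigma_j^q\le\sum_j\|g_j\|^{2q}.
\end{equation}
Indeed, $T^*T\preceq\sum_jg_j\otimes g_j$. The latter operator has finite trace and the same nonzero eigenvalues as the Gram matrix $H=(\langle g_j,g_l\rangle)$. Since $q<1$, Jensen's inequality gives $(H^q)_{jj}\le H_{jj}^q$, and \eqref{schatten} follows.

Consider first the Gaussian response. Put $z_0=\beta_0+\langle\beta,X\rangle$ and $z_k=X_k/\lambda_k^{1/2}$ for $k\ge1$. Observing $(Y,W)$ is the same as observing $Z=z+N$, where $N$ has independent standard normal coordinates.

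\emph{Step 1: localization.} In case (a), $|z_0|\le C\tau^{\delta/2}$ and $|z_k|\le(\tau/k)^{\delta/2}$. Let $m=\lceil2\tau\rceil$. For $0\le k\le m$, divide the range of $z_k$ into intervals of half-length at most $2^{-\delta/2}$. The number of resulting cells is at most
\[
C\tau^{\delta/2}\prod_{k=1}^m2(m/k)^{\delta/2}\le e^{C\tau}.
\]
Let $c_J$ be the center of cell $J$, with zero coordinates for $k>m$. On $J$, the vector $u=z-c_J$ satisfies $u_k^2\le t_k$, where $t_k=2^{-\delta}$ for $k\le m$ and $t_k=(\tau/k)^\delta$ for $k>m$. Because $\delta>1$, we have $\|u\|^2\le\sum_kt_k\le C\tau$.

In case (b), use one cell with center zero and set $\tau=1$. Again $\|u\|^2\le C\tau$, with $C$ now depending on $M$.

\emph{Step 2: expansion.} Revealing the cell can only increase the second moment of a conditional expectation, so
\[
\|Tf\|^2\le\sum_JG(J)\,E\big[\{E(f\mid Z,J)\}^2\mid J\big].
\]
Fix a cell of positive probability. Let $G_J$ be the conditional law and $\bar u=\int u\,dG_J$. Let $\Phi$ be the law of $c_J+\bar u+N$. By the Cameron--Martin formula, the law of $c_J+u+N$ has density
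\[
\Lambda_u=\exp\big(\langle u-\bar u,Z-c_J-\bar u\rangle-\|u-\bar u\|^2/2\big)
\]
with respect to $\Phi$, the series in the exponent converging in $L^2(G_J\otimes\Phi)$. That series integrates to zero under $G_J$. Jensen's inequality therefore gives $\int\Lambda_u\,dG_J\ge e^{-C\tau}$, $\Phi$-almost surely. Moreover,
\[
E_\Phi(\Lambda_u\Lambda_v)=e^{\langle u-\bar u,v-\bar u\rangle}
=e^{\|\bar u\|^2}e^{-\langle u,\bar u\rangle}e^{-\langle v,\bar u\rangle}\sum_\nu\frac{u^\nu v^\nu}{\nu!},
\]
where $\nu$ ranges over the finitely supported multi-indices. The absolute values of the terms in the last sum add up to at most $e^{\|u\|\|v\|}$. It follows that
\[
E\big[\{E(f\mid Z,J)\}^2\mid J\big]
=E_\Phi\frac{(\int f\Lambda_u\,dG_J)^2}{\int\Lambda_u\,dG_J}
\le e^{C\tau}\sum_\nu\frac1{\nu!}\Big(\int fe^{-\langle u,\bar u\rangle}u^\nu\,dG_J\Big)^2 .
\]
Thus $\|Tf\|^2\le\sum_{J,\nu}\langle f,g_{J\nu}\rangle^2$, where
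\[
g_{J\nu}=\frac{e^{C\tau/2}\,1_Je^{-\langle u,\bar u\rangle}u^\nu}{\{\nu!\,G(J)\}^{1/2}},\qquad
\|g_{J\nu}\|^2\le e^{C'\tau}\alpha_{J\nu},\qquad \alpha_{J\nu}=\frac1{\nu!}\int u^{2\nu}dG_J .
\]

\emph{Step 3: summation.} In case (a), $\alpha_{J\nu}\le\prod_kt_k^{\nu_k}$, so $\sum_\nu\alpha_{J\nu}^q\le\prod_k(1-t_k^q)^{-1}$. We have $t_k^q\le1/2$, and $-\log(1-t)\le t+t^2$ on $[0,1/2]$. The logarithm of the product is therefore at most
\[
m+1+\sum_{k>m}\big\{(\tau/k)^{1+\epsilon}+(\tau/k)^2\big\}\le\tau/\epsilon+C\tau .
\]
Sum over the cells and apply \eqref{schatten}.

In case (b), let $w_k=(k+2)^{\delta-1}$. Then $\sum_kw_ku_k^2\le C$, so
\[
\sum_\nu\alpha_{J\nu}w^\nu=\int\exp\Big(\sum_kw_ku_k^2\Big)dG\le e^C .
\]
By H\"older's inequality,
\[
\sum_\nu\alpha_{J\nu}^q\le e^{Cq}\prod_{k\ge0}\big(1-w_k^{-q/(1-q)}\big)^{-(1-q)} .
\]
The product converges because $\delta q>1$ is equivalent to $(\delta-1)q/(1-q)>1$.

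\emph{Step 4: binary response.} Let $\pi_y=P(Y=y)$, and let $G_y$ be the law of $X$ given $Y=y$. Then $\|Tf\|^2=\sum_y\pi_y\|T_yf\|^2$, where $T_y$ is conditional expectation given $W$ when $X\sim G_y$. Apply Steps 1--3 to $G_y$, with $z_0=0$. For each resulting function $g$, put $\tilde g=\pi_y^{1/2}g\,dG_y/dG$. Then $\pi_y\langle f,g\rangle_{G_y}^2=\langle f,\tilde g\rangle_G^2$. Also $\|\tilde g\|_G\le\|g\|_{G_y}$, since $\pi_y\,dG_y/dG\le1$. So \eqref{schatten} gives the same bounds, multiplied by two.
\end{proof}

The next proposition is a variant of the permanent bound of Han \& Niles-Weed (2024), in a form that needs no spectral gap.

\begin{proposition}\label{perm}
Let $G$ be the empirical distribution of a design, let $P_i$ be the law of $(Y_i,W_i)$, and put $Q=n^{-1}\sum_iP_i$. Let $\mathbb P$ be the law of the $n$ pairs in uniformly random order. Then
\[
\KL(\mathbb P\|Q^{\otimes n})\le1+\log(n+1)\sum_j\sigma_j .
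\]
\end{proposition}

\begin{proof}
Let $A_{ij}=n^{-1}\int(dP_i/dQ)(dP_j/dQ)\,dQ$. This positive semidefinite matrix represents $T^*T$ on functions of the subject index, so its nonzero eigenvalues are the nonzero $\sigma_j$. Expanding the square over pairs of permutations gives
\[
\int\Big(\frac{d\mathbb P}{dQ^{\otimes n}}\Big)^2dQ^{\otimes n}=\frac{n^n}{n!}\,\mathrm{perm}(A).
\]
Let $g$ be a centered circular complex Gaussian vector with covariance $A$. Wick's formula and the arithmetic-geometric mean inequality give
\[
\mathrm{perm}(A)=E\prod_i|g_i|^2\le n^{-n}E\|g\|^{2n}.
\]
For $0<t<1$, the integral above is therefore at most
\[
\frac{E\|g\|^{2n}}{n!}\le t^{-n}Ee^{t\|g\|^2}=t^{-n}\prod_j(1-t\sigma_j)^{-1}.
\]
Take $t=n/(n+1)$. Then $t^{-n}\le e$, and by convexity $-\log(1-t\sigma)\le\sigma\log(n+1)$ for $\sigma\in[0,1]$. By Jensen's inequality, the divergence is at most the logarithm of the integral.
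\end{proof}

In the following proposition, $T$, $\sigma_p$ and all expectations refer to the parameter $\theta^0$. Write $\eta=\eta(X)$ for the linear predictor there, $\mu=B'(\eta)$, and
\[
f_h=\langle h,X\rangle,\qquad I(h)=E\big[E\{(Y-\mu)f_h\mid Y,W\}^2\big].
\]

\begin{proposition}\label{hard}
Suppose that $\Theta$ contains the ball with center $\theta^0$ and radius $L_0$ in its defining norm. Let $\varrho=L_0(5p)^{-s}$, and let $\sum_{k>p}X_k^2\le S$ almost surely, with $S\varrho^2\le1$. There is a set $\mathcal H$ of at least $2^p$ functions, at mutual distances at least $\varrho/2$, such that for each $h\in\mathcal H$ the point $\theta^0+h$ lies in that ball and
\begin{enumerate}
\item[(i)] $Ef_h^2\le S\varrho^2/p$,
\item[(ii)] $\KL(Q_h\|Q_0)\le2I(h)+CS^2\varrho^4/p$.
\end{enumerate}
If $T^*T$ is compact, the set can be chosen so that in addition, for every $y\ge\sup|\mu|$,
\begin{enumerate}
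\item[(iii)] $I(h)\le4y^2\sigma_pS\varrho^2/p+2E\{Y^21(|Y|>y)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
On the $4p$-dimensional span of $\rho_{p+1},\dots,\rho_{5p}$, the quadratic form $h\mapsto Ef_h^2$ has trace at most $S$. Require $h$ to be orthogonal to its first $p$ eigenvectors, so that $Ef_h^2\le S\|h\|^2/p$. In the compact case, also require $f_h$ and $\mu f_h$ to be orthogonal to the first $p$ eigenfunctions of $T^*T$. These are at most $3p$ linear conditions, so they hold on a subspace of dimension $p$.

Let $\mathcal H$ be a maximal $\varrho/2$-separated subset of the ball of radius $\varrho$ in this subspace. Comparing volumes gives $|\mathcal H|\ge2^p$. Each $h\in\mathcal H$ has $\sum_kk^{2s}h_k^2\le L_0^2$ and $f_h^2\le S\varrho^2\le1$, and satisfies (i).

For (ii), we have $dQ_h/dQ_0=E(\Lambda\mid Y,W)$, where
\[
\Lambda=\exp\{Yf_h-B(\eta+f_h)+B(\eta)\}=1+(Y-\mu)f_h+e_h .
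\]
The remainder satisfies $E(e_h^2\mid X)\le Cf_h^4$ for every value of $\eta$. For the Gaussian response, the left side equals $\exp(f_h^2)-1-f_h^2$. For the binary response, the second derivative of $\Lambda$ with respect to $f_h$ is uniformly bounded on $|f_h|\le1$. Hence
\[
\KL(Q_h\|Q_0)\le\chi^2(Q_h\|Q_0)\le2I(h)+CEf_h^4 ,
\]
and $Ef_h^4\le S^2\varrho^4/p$.

For (iii), note that $E\{(Y-\mu)f_h\mid Y,W\}=Y\,Tf_h-T(\mu f_h)$. The orthogonality conditions give $\|Tf_h\|^2\le\sigma_pEf_h^2$ and $\|T(\mu f_h)\|^2\le y^2\sigma_pEf_h^2$. Split $E\{Y^2(Tf_h)^2\}$ according to whether $|Y|\le y$, and use $|Tf_h|\le1$ on the remaining part.
\end{proof}

We use Fano's inequality in the following form. Let $\mathbb P_h$ be the law of the data under $h\in\mathcal H$, and let $\beta^0$ be the slope at $\theta^0$. If $p$ is large and $\max_h\KL(\mathbb P_h\|\mathbb Q)\le p/4$ for some law $\mathbb Q$, then every estimator satisfies
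\begin{equation}\label{fano}
\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\mathbb P_h\big(\|\check\beta-\beta^0-h\|\ge\varrho/4\big)\ge1-\frac{p/4+\log2}{p\log2}\ge\frac12 .
\end{equation}

\subsection{Appendix C}

\begin{proposition}\label{count}
Fix $\delta>1$ and $\tau\ge1$. As $N\to\infty$, there are at least $N\exp\{(2-o(1))\sqrt{\tau\log N}\}$ subsets $A$ of $\{1,\dots,N\}$ with $|A|\ge2$ and $\prod_{l\in A}(1+1/r_l)\le CN^\delta$.
\end{proposition}

\begin{proof}
Let $j=\lfloor\sqrt{\tau\log N}\rfloor$ and $y=\tau^jN/j^{2j}$, so that $\log y\sim\log N$. The region $\{t\in[j^2,\infty)^j:\prod_lt_l\le\tau^jN\}$ has volume
\[
j^{2j}\int_1^y\frac{(\log u)^{j-1}}{(j-1)!}\,du\ge\frac{\tau^jN\{\log(y/2)\}^{j-1}}{2(j-1)!}.
\]
Rounding coordinates down shows that it contains at least this many integer points. At least a fraction $1/j!$ of them satisfy $k_1\le\dots\le k_j$. By Stirling's formula, the number of such points is at least
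\[
N\frac{(\tau\log N)^j}{(j!)^2}e^{-o(j)}\ge Ne^{(2-o(1))j}.
\]

Map each of them to $A=\{k_1+1,\dots,k_j+j\}$. The map is injective and $|A|=j$. Since $k_l\ge j^2$,
\[
\prod_{l\in A}l\le(1+1/j)^j\tau^jN\le e\tau^jN .
\]
Each element of $A$ is thus at most $e\tau^jN/j^{2(j-1)}$, which is less than $N$ for large $N$. Finally,
\[
\prod_{l\in A}(1+1/r_l)=\prod_{l\in A}(l/\tau)^\delta\prod_{l\in A}(1+r_l)\le(eN)^\delta\exp\{j(\tau/j^2)^\delta\}\le CN^\delta .\qedhere
\]
\end{proof}

\end{document}
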